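# When Can the Ridge-Regularized Largest Root Test Be Calibrated From the Residuals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge-regularized version of Roy's test is based on the top eigenvalue of a regularized $F$-matrix. In dimension $p$, this eigenvalue has Tracy–Widom fluctuations of order $p^{-2/3}$ around a centering that depends on the unknown error covariance and is estimated from the residuals. We determine when this can work. For Gaussian errors and a limiting covariance spectrum with positive density on an interval, the best rate for estimating the centering from the residuals is $p^{-\omega+o(1)}$, where $\omega$ is an explicit harmonic measure. If the hypothesis degrees of freedom do not exceed the residual degrees of freedom, then $\omega=1$. Otherwise $\omega<1$ beyond an explicit value of the ridge parameter, and $\omega$ can be arbitrarily small. When $\omega<2/3$, no function of the residuals centers the statistic, and residual-based critical values widen the critical window for signal detection from $p^{-1/3}$ to $p^{-\omega/2}$. Pooling the hypothesis and residual matrices always restores both the Tracy–Widom calibration and the window $p^{-1/3}$.

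## 1. Introduction

Many questions in multivariate analysis reduce to a general linear hypothesis. One observes
$$\mathbf Y=BX+\Sigma_p^{1/2}\mathbf Z,$$
with $p$ responses, a fixed design $X$ and standardized errors $\mathbf Z$, and tests $H_0:BC=0$. Let $\mathbf W_1$ and $\mathbf W_2$ be the hypothesis and residual sums of squares and products, divided by their degrees of freedom $n_1$ and $n_2$. For Gaussian errors they are independent, and $n_2\mathbf W_2\sim\mathrm{Wishart}(\Sigma_p,n_2)$. Under $H_0$, also $n_1\mathbf W_1\sim\mathrm{Wishart}(\Sigma_p,n_1)$.

Roy's test uses the largest eigenvalue of $\mathbf W_1\mathbf W_2^{-1}$. Its null law is free of $\Sigma_p$ and has a Tracy–Widom limit (Johnstone, 2008). To allow $p>n_2$, Li (2025) proposed the largest eigenvalue $\ell_{\max}$ of
$$\mathbf F_\lambda=\mathbf W_1(\mathbf W_2+\lambda I_p)^{-1},\qquad\lambda>0,$$
and proved that $p^{2/3}(\ell_{\max}-\Theta_{1p})/\Theta_{2p}$ has a Tracy–Widom limit. The centering $\Theta_{1p}$ now depends on $\Sigma_p$, and it must be estimated with error $o_P(p^{-2/3})$. Li estimates it from $\mathbf W_2$ and obtains this accuracy under a condition that is verified for sufficiently large $p/n_1$. The same procedure is used for independence testing in Li (2026). We ask whether such a restriction comes from the algorithm or from the residuals themselves.

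Related work falls into two groups. The first inverts the Marčenko–Pastur equation (El Karoui, 2008). Deitmar (2025) reaches the rate $p^{-1+\varepsilon}$ for the population Stieltjes transform within the domain where inversion is possible. He notes that the equation gives no direct access elsewhere, and exhibits numerically two spectra that are hard to distinguish. Chhaibi et al. (2023) prove a Cramér–Rao bound of order $1/p$ in a particular model. The second group concerns analytic continuation, whose stability is classically governed by harmonic measure (Ransford, 1995). Closest to our work, Lu (2026) shows that the minimax exponent for a regression coefficient is a harmonic measure in a slit disc. That is a worst-case result over spectra, at noise level $p^{-1/2}$. Our problem has noise level $1/p$, and we need a lower bound at each given spectrum.

Our contributions are the following. First, we find the exact rate exponent $\omega$ for estimating $\Theta_{1p}$ from the residuals. To our knowledge, no lower bound was known for this problem. Second, we show that residual calibration works for all the spectra considered if and only if $\lim n_1/n_2\le1$. Third, we determine the resulting loss of power and remove it by pooling. Fourth, we prove an information inequality for the eigenvalues of a Wishart matrix with general covariance, on which the impossibility results rest.

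Section 2 states the rate and the inequality. Section 3 constructs the estimators. Section 4 treats power, Section 5 describes how $\omega$ depends on the parameters, and Section 6 is a discussion. The proofs are in the Supplementary Material that follows the references.

## 2. Asymptotic theory of residual calibration

Throughout, $\lambda>0$ is fixed and the following conditions hold.

- **C1** (High-dimensional regime) $\hat\gamma_i=p/n_i\to\gamma_i\in(0,\infty)$ for $i=1,2$.
- **C2** (Gaussian errors) The entries of $\mathbf Z$ are i.i.d. $N(0,1)$.
- **C3** (Limiting spectrum) $F$ is a distribution on $K=[\sigma_-,\sigma_+]\subset(0,\infty)$ with a density bounded away from zero.

**Definition 2.1.** A sequence $(\Sigma_p)$ is *admissible* if all eigenvalues lie in $K$ and the empirical spectral distribution $F^{\Sigma_p}$ converges weakly to $F$. A *residual statistic* is a possibly randomized function $T_p$ of $\mathbf W_2$. It may depend on $F$.

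Condition C3 covers the polynomial-decay and AR(1) spectra used by Li (2025). Since $\mathbf W_2$ is sufficient for the matrix of residuals, residual statistics include the output of any bootstrap of the residuals.

### 2.1. Preliminary results

For a distribution $G$ with compact support in $(0,\infty)$ and $h<\lambda/\max\operatorname{supp}G$, put
$$H_j(h)=\int\frac{\tau^j\,dG(\tau)}{(\lambda-\tau h)^j},\qquad b=\frac1{1+\gamma_2H_1},\qquad x=h+b,$$
$$J=\frac1x+\gamma_1H_1,\qquad R=H_2\,(\gamma_1x^2+\gamma_2b^2).$$
When $G$ depends on $p$, we use $\hat\gamma_i$ in place of $\gamma_i$.

For $G=F^{\Sigma_p}$, define $s$ by $s(x(h))=H_1(h)$ on the branch $x'>0$. Theorems 2.2 and 3.1 of Li (2025), whose hypotheses are checked in Section S.1, state that under $H_0$, along admissible sequences,
$$p^{2/3}(\ell_{\max}-\Theta_{1p})/\Theta_{2p}\Longrightarrow\mathbb{TW}_1.\tag{2.1}$$
Here $\beta>0$ solves $\hat\gamma_1\beta^2s'(\beta)=1$, and
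$$\Theta_{1p}=\frac1\beta+\hat\gamma_1s(\beta),\qquad\Theta_{2p}^3=\frac{\hat\gamma_1^3}2s''(\beta)+\frac{\hat\gamma_1^2}{\beta^3}.$$

To first order, the centering depends on $G$ through one value of
$$S_G(t)=\int\frac{t\tau}{t-\tau}\,dG(\tau),$$
which is analytic off $\operatorname{supp}G$ on the Riemann sphere $\hat{\mathbb C}$. Write $G_p\to F$ if $G_p$ converges weakly to $F$ and its support eventually lies in every neighborhood of $K$.

**Lemma 2.1.**

(i) For $G=F$, the set $\{x>0\}$ is an interval on which $R$ increases strictly. On this interval $J$ has a unique minimizer $h_*$, characterized by $R(h_*)=1$.

(ii) If $G_p\to F$, the same holds for $G_p$ when $p$ is large, with minimizer $h_p\to h_*$. The quantities
$$\Theta_1(G_p)=J(h_p),\qquad\Theta_2(G_p)=\left\{\frac{\hat\gamma_1^2J''(h_p)}{2x'(h_p)^2}\right\}^{1/3}$$
have positive limits that do not depend on the sequence. They equal $\Theta_{1p}$ and $\Theta_{2p}$ when $G_p=F^{\Sigma_p}$.

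(iii) Let $t_*=\lambda/h_*\in\mathbb R\cup\{\infty\}$. There is a constant $D>0$ such that, whenever $G_p\to F$ and $G_p'\to F$,
$$\Theta_1(G_p)-\Theta_1(G_p')=(D+o(1))\{S_{G_p}(t_p)-S_{G_p'}(t_p)\}$$
for some $t_p\to t_*$ in $\mathbb R\cup\{\infty\}$.

The difficulty of estimating this value depends on the position of $t_*$ relative to
$$\Omega_\gamma=\{t\in\mathbb C:\gamma V(t)>1\},\qquad V(t)=\int\frac{\tau^2\,dF(\tau)}{|t-\tau|^2}.$$
This is the region that Marčenko–Pastur inversion does not reach at aspect ratio $\gamma$. Let $g(t,y)$ be the Green function of $\hat{\mathbb C}\setminus K$.

**Lemma 2.2.** The set $\Omega_\gamma$ is a bounded simply connected domain containing $K$, and it meets $\mathbb R$ in an interval $(t_-,t_+)$. There is a unique continuous function $w_\gamma$ on $\hat{\mathbb C}$ that is $0$ on $K$, harmonic in $\Omega_\gamma\setminus K$, and $1$ outside $\Omega_\gamma$. It satisfies $w_\gamma'>0$ on $(\sigma_+,t_+)$. Moreover, $w_\gamma=\int g(\cdot,y)\,d\mu(y)$ for a finite, conjugation-invariant measure $\mu$ on $\partial\Omega_\gamma$.

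### 2.2. The optimal rate

Define
$$\omega=w_{\gamma_2}(t_*)\in(0,1].$$
Thus $\omega$ is the probability that planar Brownian motion started at $t_*$ reaches the complement of $\Omega_{\gamma_2}$ before it reaches $K$.

**Theorem 2.1.** Suppose that C1–C3 hold, and let $\varepsilon>0$.

(i) The residual estimator $\hat\Theta_1$ of Section 3 satisfies $\hat\Theta_1-\Theta_{1p}=o_P(p^{-\omega+\varepsilon})$ along every admissible sequence.

(ii) For every residual statistic $T_p$, there is an admissible sequence along which
$$\mathbb P\big(|T_p-\Theta_{1p}|\le p^{-\omega-\varepsilon}\big)\longrightarrow0.$$

With (2.1) and the consistent scale estimator $\hat\Theta_2$ of Section 3, this gives the following dichotomy.

**Corollary 2.1.** Suppose that $H_0$ holds. If $\omega>2/3$, then $p^{2/3}(\ell_{\max}-\hat\Theta_1)/\hat\Theta_2\Rightarrow\mathbb{TW}_1$ along every admissible sequence. If $\omega<2/3$, then for every residual statistic $T_p$ there is an admissible sequence along which $p^{2/3}|\ell_{\max}-T_p|\to\infty$ in probability.

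**Remark 2.1.** Since $V(\lambda/h)=h^2H_2(h)$ and $R(h_*)=1$, we have
$$V(t_*)=\frac{(x-b)^2}{\gamma_1x^2+\gamma_2b^2}\bigg|_{h=h_*}.\tag{2.2}$$
Both $x$ and $b$ are positive, so $t_*\notin\Omega_\gamma$ whenever $\gamma\le\min(\gamma_1,\gamma_2)$. If $h_*\le0$, then $|x-b|<b$, so $t_*\notin\Omega_{\gamma_2}$. Hence $\omega<1$ exactly when $\sigma_+<t_*<t_+$, where from now on $t_+$ refers to $\gamma=\gamma_2$.

The lower bound comes from the next theorem. For $\tau\in K^p$, let $\mathbb P_\tau$ be the law of
$$\mathbf T=\sum_{j=1}^p\tau_j\mathbf z_j\mathbf z_j^T,\qquad\mathbf z_j\ \text{i.i.d. }N(0,I_{n_2}).$$
When $\Sigma_p$ has spectrum $\tau$, the nonzero eigenvalues of $\mathbf T$ are distributed as those of $n_2\mathbf W_2$.

**Theorem 2.2** (Information inequality). Let $\Gamma$ be a smooth Jordan curve in $\Omega_{\gamma_2}$ surrounding $K$. For each $p$, let $\tau(c)\in K^p$, $0\le c\le1/2$, be a $C^1$ path with monotone coordinates. Suppose that its empirical distributions converge weakly to $F$, uniformly in $c$. Then there is a constant $C_0$ such that, for large $p$,
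$$\sup_{c,c'}d_{\rm TV}(\mathbb P_{\tau(c)},\mathbb P_{\tau(c')})\le C_0\sup_c\max_{t\in\Gamma}\Big|\sum_{j=1}^p\frac{\tau_j'(c)}{t-\tau_j(c)}\Big|+\frac{C_0}p.$$

The constant in front of the sum does not grow with $p$, which is what makes the exponent sharp. The lower bound is proved in three steps.

**Step 1.** Regard the derivatives $\partial_{\tau_j}\mathbb E\phi(\mathbf T)$ of a test $\phi$ as the values of a function at the nodes $\tau_j$. Its divided differences turn out to be coefficients of $\phi$ in an orthogonal system, so Bessel's inequality bounds them.

**Step 2.** Newton interpolation at a random set of nodes extends this function to a bounded, almost analytic function inside $\Gamma$. Cauchy's formula then gives Theorem 2.2.

**Step 3.** We move $o(p)$ eigenvalues along the level sets of a rational function of size about $p^{w_{\gamma_2}(t)}$. The move is undetectable, but it shifts the centering by about $p^{-\omega}$.

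## 3. Estimation

### 3.1. The algorithm

The input is a matrix $\mathbf W$ with $n$ degrees of freedom. The *residual* estimator uses $\mathbf W=\mathbf W_2$ and $n=n_2$. The *pooled* estimator uses
$$\mathbf W=\frac{n_1\mathbf W_1+n_2\mathbf W_2}{n_1+n_2},\qquad n=n_1+n_2.$$
Let $\hat\varphi(z)=n^{-1}\sum_{i\le n}(\ell_i-z)^{-1}$, where $\ell_1\ge\ell_2\ge\cdots$ are the eigenvalues of $\mathbf W$, padded with zeros. As in El Karoui (2008) and Li (2025), we fit the Marčenko–Pastur equation. Put
$$e_G(z)=1+z\hat\varphi(z)-\frac pn\int\frac{\tau\hat\varphi(z)}{1+\tau\hat\varphi(z)}\,dG(\tau).$$
Let $\mathcal L(G)$ be the area integral of $|e_G|$ over $\mathcal Z_p=\{|z|\le\log p,\ \Im z\ge1/\log p\}$.

**Algorithm 1.**

1. Call a distribution $G$ on the grid $\{i/p:1\le i\le p^2\}$ *feasible* if $\mathcal L(G)\le\delta_p:=p^{-1}e^{\sqrt{\log p}}$.
2. Choose, measurably, a feasible $\hat G$ whose support has the smallest diameter.
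3. Return $\hat\Theta_i=\Theta_i(\hat G)$ for $i=1,2$. Return $1$ if any step is undefined.

On each interval of the grid, feasibility is a convex problem. Minimizing the diameter removes the need to know $K$.

### 3.2. Consistency

**Theorem 3.1.** Suppose that C1–C3 hold. Along every admissible sequence, and for every $\varepsilon>0$, the error $\hat\Theta_1-\Theta_{1p}$ is

(i) $o_P(p^{-\omega+\varepsilon})$ for the residual estimator;

(ii) $o_P(p^{-1+\varepsilon})$ for the pooled estimator, under $H_0$ and under any alternatives with $BC$ of bounded rank.

In both cases $\hat\Theta_2-\Theta_{2p}\to0$ in probability.

The *pooled test* rejects when $p^{2/3}(\ell_{\max}-\hat\Theta_1)/\hat\Theta_2$, computed with the pooled estimators, exceeds the $(1-\alpha)$ quantile of $\mathbb{TW}_1$. By (2.1), its size tends to $\alpha$ for all $\gamma_1$, $\gamma_2$ and $\lambda$.

## 4. Power analysis under rank-one alternatives

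A *residual test* rejects when $\ell_{\max}>T_p$ for some residual statistic $T_p$. It is *valid* if its null rejection probability has limit superior at most $\alpha$ along every admissible sequence. Validity can always be bought with a conservative critical value, and we now compute the price.

Put $\theta_p=(\beta\Theta_{1p}-1)^{-1}$, which has a positive finite limit. We take the probabilistic alternatives of Li (2025) at bounded signal strength.

**PA($a$).** For some $0<a<1/3$ and an independent vector $\nu\sim N(0,I_p)$,
$$BC\{C^T(XX^T)^{-1}C\}^{-1}C^TB^T=(\theta_p+p^{-a})\,\Sigma_p^{1/2}\nu\nu^T\Sigma_p^{1/2}.$$

Probabilities average over $\nu$. The next lemma gives the usual quadratic emergence of an outlier above a phase transition (Baik, Ben Arous and Péché, 2005).

**Lemma 4.1.** Under PA($a$), along every admissible sequence, $\ell_{\max}-\Theta_{1p}\asymp p^{-2a}$ with probability tending to one.

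**Theorem 4.1.** Suppose that C1–C3 hold and consider PA($a$).

(i) The power of the pooled test tends to one along every admissible sequence.

(ii) If $a<\omega/2$, the same is true of some valid residual test.

(iii) If $a>\omega/2$, every valid residual test has power at most $\alpha+o(1)$ along some admissible sequence.

Thus, when $\omega<2/3$, some signals are detected with probability tending to one by the pooled test, while no valid residual test can be guaranteed to detect them more often than its level.

## 5. Effect of the regularization parameter and the degrees of freedom

**Theorem 5.1.**

(i) If $\gamma_1\ge\gamma_2$, then $\omega=1$ for every $F$ and $\lambda$.

(ii) If $\gamma_1<\gamma_2$, put
$$\lambda_c=\frac{\gamma_2+\gamma_1}{\gamma_2-\gamma_1}\,t_+-\gamma_2S_F(t_+).$$
Then $\omega=1$ for $\lambda\le\lambda_c$. For $\lambda>\max(\lambda_c,0)$, the exponent $\omega$ is less than one and strictly decreasing in $\lambda$.

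(iii) If $\gamma_1<\gamma_2$, then for every $\lambda$ the infimum of $\omega$ over distributions satisfying C3 is zero.

(iv) For fixed $F$, $\lambda$ and $\gamma_1$, we have $\omega\to0$ as $\gamma_2\to\infty$.

**Remark 5.1.** The simulations in Section 6 of Li (2025) have $n_1\le250$ and $n_2=500$, so they fall under (i). Li observes that estimation becomes harder when $n_1\gg p\gg n_2$. Theorems 2.1 and 5.1 show that no other residual algorithm avoids this difficulty.

**Remark 5.2.** Failure does not require an unusual spectrum. Let $F$ be uniform on $[1/2,3/2]$, with $p=4n_2$ and $n_1=5p$. Then $\omega<0.65$ for every $\lambda>0$; see Section S.6.

## 6. Discussion

Ridge regularization makes the null law of Roy's statistic depend on the error covariance. Under C1–C3, the residuals always determine that law accurately enough when $n_1\le n_2$. When $n_1$ is proportionally larger they may not, and the pooled matrix should be used instead.

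We have not determined the $p^{o(1)}$ factor in the rate, so the boundary case $\omega=2/3$ of Corollary 2.1 remains open. The impossibility results apply to any class of error distributions that contains the Gaussian, but the upper bounds are proved only for Gaussian errors. Limiting spectra with atoms or gaps, and covariances with outlying spikes, are not covered.

---

# Supplementary Material

Below, $C$ denotes constants that do not depend on $p$, and $p$ is taken sufficiently large.

## S.1. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* We have $H_j'=jH_{j+1}$, $H_2^2\le H_1H_3$ and $\gamma_2bH_1<1$. Therefore
$$\big(\log(b\sqrt{H_2})\big)'=\frac{H_3}{H_2}-\gamma_2bH_2>0,\qquad\big(h\sqrt{H_2}\big)'=\frac\lambda{\sqrt{H_2}}\int\frac{\tau^2\,dG}{(\lambda-\tau h)^3}>0.$$
So $x\sqrt{H_2}$ increases, $\{x>0\}$ is an interval, and $R'>0$ on it. Direct differentiation gives
$$x'=1-\gamma_2b^2H_2,\qquad J'=(R-1)/x^2.$$
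At the left endpoint of the interval, $h=-b$ and $R=\gamma_2b|h|H_2<\gamma_2bH_1<1$. For $G=F$, condition C3 gives $R\ge\gamma_1h^2H_2\to\infty$ as $h\uparrow\lambda/\sigma_+$. This proves (i).

If $G_p\to F$, all these functions converge locally uniformly, together with their derivatives. Hence $h_p$ exists and tends to $h_*$. At $h_p$ we have $x'=\hat\gamma_1x^2H_2>0$, so $s'(x)=H_2/x'=1/(\hat\gamma_1x^2)$. Thus $\beta=x(h_p)$, and (ii) follows from $J=1/x+\hat\gamma_1s(x)$.

For (iii), the difference of the two minima lies between the values of $J_{G_p}-J_{G_p'}$ at the two minimizers. It therefore equals the value of that function at an intermediate point. For fixed $h$, the quantity $J$ is a smooth function of $H_1=S_G(\lambda/h)/\lambda$, with derivative $\hat\gamma_1+\hat\gamma_2b^2/x^2$. The mean value theorem finishes the proof. ∎

We also check the hypotheses of (2.1). Only the edge regularity condition of Li (2025, Definition 2.2) is not immediate. It holds if $x'$ has a zero bounded away from $\lambda/\sigma_+$. Take $G=F$ and let $h\uparrow\lambda/\sigma_+$. Then $H_2\to\infty$, and for each $\delta>0$,
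$$H_1\le\{F([\sigma_+-\delta,\sigma_+])H_2\}^{1/2}+O(1).$$
So $H_1=o(\sqrt{H_2})$ and $x'\to-\infty$. Since $x'(h_*)>0$, the function $x'$ changes sign, and this persists for $F^{\Sigma_p}$.

*Proof of Lemma 2.2.* The function $V$ is lower semicontinuous, infinite on $K$, and zero at infinity. It decreases strictly in $|\Im t|$, and also along the real axis as $t$ moves away from $K$. So $\Omega_\gamma$ is open and bounded and meets $\mathbb R$ in an interval. Each of its points is joined to that interval by a vertical segment, and each point of its complement is joined to $\infty$ by a vertical ray. Hence it is a simply connected domain.

The domain $\Omega_\gamma\setminus K$ is doubly connected with nondegenerate boundary components. It is therefore regular for the Dirichlet problem and is conformally an annulus. On the annulus, $w_\gamma$ is an affine function of the logarithm of the modulus. So its gradient never vanishes, and its level sets are smooth Jordan curves. By symmetry the gradient is horizontal on $\mathbb R$, which gives $w_\gamma'>0$ on $(\sigma_+,t_+)$.

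Finally, $w_\gamma$ is superharmonic on $\hat{\mathbb C}\setminus K$, harmonic there off $\partial\Omega_\gamma$, and zero on $K$. The Riesz decomposition gives $\mu$. ∎

## S.2. Proof of Theorem 2.2

Write $n=n_2$. Fix a point $\tau$ of the path and a measurable function $0\le\phi\le1$.

### S.2.1. Cycles and divided differences

Put $M_j=\mathbf z_j\mathbf z_j^T-I_n$. For a nonempty set $A\subset\{1,\dots,p\}$, let $\Xi_A$ be the average of $\operatorname{tr}(M_{j_1}\cdots M_{j_k})$ over all orderings $j_1,\dots,j_k$ of $A$. Related cycle statistics appear in Kong and Valiant (2017) and Banerjee and Ma (2022). Define
$$\tau_A=\prod_{j\in A}\tau_j,\qquad d_A=\frac{\mathbb E[\phi(\mathbf T)\,\Xi_A]}{2\tau_A}.$$
The score of $\sqrt{\tau_j}\,\mathbf z_j$ with respect to $\tau_j$ is $\operatorname{tr}M_j/(2\tau_j)$. Hence $d_{\{j\}}=\partial_{\tau_j}\mathbb E\phi(\mathbf T)$.

**Lemma S.1.** For any $A$, possibly empty, and distinct $i,j\notin A$,
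$$d_{A\cup\{i\}}-d_{A\cup\{j\}}=(\tau_i-\tau_j)\,d_{A\cup\{i,j\}}.\tag{S.1}$$
With $n_{[k]}=n(n+2)\cdots(n+2k-2)$, we also have
$$\sum_{|A|=k}\tau_A^2d_A^2\le\frac{n_{[k]}}{(k-1)!}.\tag{S.2}$$

*Proof.* Both sides of (S.1) are integrals of $\phi$ against finite signed measures on the positive semidefinite cone. By uniqueness of Laplace transforms, it suffices to take $\phi(\mathbf T)=e^{-\operatorname{tr}(\Lambda\mathbf T)/2}$ with $\Lambda\succeq0$. Under the measure tilted by $\phi$, the $\mathbf z_j$ are independent $N(0,(I+\tau_j\Lambda)^{-1})$. So $M_j$ has mean $\tau_jU_j$, where $U_j=-\Lambda(I+\tau_j\Lambda)^{-1}$. These matrices commute, and
$$d_A=\tfrac12\,\mathbb E\phi\cdot\operatorname{tr}\prod_{j\in A}U_j.$$
Now (S.1) follows from $U_i-U_j=(\tau_i-\tau_j)U_iU_j$.

For (S.2), the $\Xi_A$ are orthogonal because the $M_j$ are independent and centered. To bound their norms, attach two half-edges to each $j\in A$, one for each index of $M_j$. A pairing $\mathfrak p$ of the $2k$ half-edges defines a contraction $\Xi(\mathfrak p)$ of these matrices. Let $\mathcal C$ be the set of the $2^{k-1}(k-1)!$ pairings that produce a single trace. Since the $M_j$ are symmetric, $\Xi_A$ is the average of $\Xi(\mathfrak p)$ over $\mathcal C$.

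From $\mathbb E(M_j)_{ab}(M_j)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$ we get
$$\mathbb E\,\Xi(\mathfrak p)\Xi(\mathfrak p')=\sum_fn^{\mathrm{loops}(\mathfrak p,f\mathfrak p')}.$$
Here $f$ runs over the $2^k$ ways of exchanging the two half-edges at some of the indices, and "loops" counts the cycles in the union of two pairings. These exchanges preserve $\mathcal C$. By Wick's formula, the sum of $n^{\mathrm{loops}(\mathfrak p,\mathfrak p')}$ over all pairings $\mathfrak p'$ is $\mathbb E|\mathbf z_1|^{2k}=n_{[k]}$. Therefore
$$\mathbb E\,\Xi_A^2\le\frac{2^kn_{[k]}}{|\mathcal C|}=\frac{2n_{[k]}}{(k-1)!}.$$
Bessel's inequality gives (S.2). ∎

### S.2.2. Interpolation at random nodes

Define Newton polynomials by $N_\emptyset=0$ and
$$N_{A\cup\{j\}}(t)=N_A(t)+d_{A\cup\{j\}}\prod_{l\in A}(t-\tau_l),\qquad j\notin A.$$
By (S.1), exchanging two consecutive insertions does not change the result. So $N_A$ is well defined, even when nodes coincide. Inserting $j$ first shows that $N_A(\tau_j)=d_{\{j\}}$ for $j\in A$.

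For $u\in[0,1]^p$, average over a random set that contains each $j$ independently with probability $u_j$:
$$\Phi(t,u)=\sum_AN_A(t)\prod_{l\in A}u_l\prod_{l\notin A}(1-u_l).$$
Then $\Phi(t,0)=0$, and
$$\partial_{u_j}\Phi=\sum_{A\not\ni j}d_{A\cup\{j\}}\prod_{l\in A}u_l(t-\tau_l)\prod_{l\notin A\cup\{j\}}(1-u_l).\tag{S.3}$$

We let the probabilities depend on $t$. Let $\mathcal D\subset\Omega_{\gamma_2}$ be the closed region bounded by $\Gamma$. By monotone convergence and compactness, there is $\eta>0$ such that
$$\gamma_2\int\frac{\tau^2\,dF}{|t-\tau|^2+\eta^2}>1\qquad\text{on }\mathcal D.$$
Put $v_j(t)=\tau_j^2/(|t-\tau_j|^2+\eta^2)$ and $\pi_j=v_j/\sum_lv_l$. By weak convergence, there is a fixed $\varrho<1$ such that, on $\mathcal D$,
$$\sum_j\frac{\pi_j^2|t-\tau_j|^2}{\tau_j^2}\le\frac1{\sum_lv_l}\le\frac{\varrho^2}n,\qquad\pi_j+|\nabla_t\pi_j|\le\frac Cp.\tag{S.4}$$

Fix $\varrho'\in(\varrho,1)$ and put $\kappa_p=\log^2p$. We claim that, for $t\in\mathcal D$ and $0\le\kappa\le\kappa_p$,
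$$\|\nabla_u\Phi(t,\kappa\pi(t))\|_2\le C\sqrt p\,e^{-(1-\varrho')\kappa}.\tag{S.5}$$

To prove this, consider the terms of (S.3) with $|A|=k$. The last product is at most $e^{-\kappa}e^{C(k+1)\kappa_p/p}$. By (S.4) and (S.2), respectively,
$$\sum_{|A|=k}\prod_{l\in A}\frac{\pi_l^2|t-\tau_l|^2}{\tau_l^2}\le\frac{\varrho^{2k}}{n^kk!},\qquad\sum_j\sum_{\substack{|A|=k\\A\not\ni j}}\tau_A^2d_{A\cup\{j\}}^2\le\frac{(k+1)n_{[k+1]}}{\sigma_-^2\,k!}.$$
By Cauchy–Schwarz, these terms form a vector in $j$ of Euclidean norm at most
$$C\sqrt n\,e^{-\kappa}\,\frac{(\varrho\kappa)^k}{k!}\,\sqrt{k+1}\,\Big(1+\frac{2k}n\Big)^{k/2}e^{C(k+1)\kappa_p/p}.$$
For $k\le\sqrt p$, this is at most $C\sqrt n\,e^{-\kappa}(\varrho'\kappa)^k/k!$. The terms with $\sqrt p<k<p$ contribute at most
$$\sqrt n\,e^{-\kappa}\sum_{k>\sqrt p}\frac{(C\kappa_p)^k}{k!}\le\sqrt n\,e^{-\kappa}.$$
Summing over $k$ proves (S.5).

### S.2.3. Completion of the proof

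Set $\Psi(t)=\Phi(t,\kappa_p\pi(t))$ and $\epsilon_p=e^{-(1-\varrho')\kappa_p}$. Note that $\epsilon_p$ decays faster than any power of $p$. The smooth function $\Psi$ has three properties on $\mathcal D$.

First, integrating (S.5) over $\kappa$ and using $\|\pi\|_2\le C/\sqrt p$ gives $|\Psi|\le C$.

Second, $\Phi$ is a polynomial in $t$, so only $\pi(t)$ contributes to $\bar\partial\Psi$. By (S.4) and (S.5), $|\bar\partial\Psi|\le C\kappa_p\epsilon_p$.

Third, $\Phi(\tau_j,u)$ is affine in $u_j$ and equals $d_{\{j\}}$ at $u_j=1$. So (S.5) gives $|\Psi(\tau_j)-d_{\{j\}}|\le C\sqrt p\,\epsilon_p$.

The Cauchy–Pompeiu formula now yields
$$\partial_{\tau_j}\mathbb E\phi(\mathbf T)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Psi(t)}{t-\tau_j}\,dt+O(p^{-2}),$$
uniformly in $j$, $\phi$ and $c$. Multiply by $\tau_j'(c)$, sum over $j$, and integrate over $c$. Monotonicity gives $\sum_j\int|\tau_j'|\,dc\le Cp$, so the total error is $O(1/p)$. Taking the supremum over $\phi$ proves the theorem. ∎

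## S.3. Proof of Theorem 2.1(ii)

Let $\bar{\mathbb P}_\tau$ be the law of $\mathbf W_2$ when $\Sigma_p=O\operatorname{diag}(\tau)O^T$ and $O$ is Haar orthogonal. This law is orthogonally invariant. So $\mathbf W_2$ can be generated from the eigenvalues of $\mathbf T$ by a randomization that does not involve $\tau$. Hence Theorem 2.2 also holds for $\bar{\mathbb P}_\tau$.

**Lemma S.2.** Let $0<\varepsilon<1/2$. There are $\lfloor\log p\rfloor$ spectra in $K^p$ with the following properties. Their empirical distributions converge uniformly to $F$. Their laws $\bar{\mathbb P}_\tau$ are within $o(1)$ of one another in total variation. Their centerings differ pairwise by more than $2p^{-\omega-3\varepsilon}$.

*Proof.* We construct a path $\tau(c)$ and take equally spaced values of $c\in[0,1/2]$. Coordinates that do not move are placed at quantiles of $F$.

If $\omega=1$, move only $\tau_1(c)=\sigma_-+cp^{-\varepsilon}$. Theorem 2.2 bounds the distances by $Cp^{-\varepsilon}$. By Lemma 2.1(iii), the centerings differ by an amount of order $|c-c'|p^{-1-\varepsilon}$.

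Now let $\omega<1$, so that $t_*\in(\sigma_+,t_+)$. Write $w=w_{\gamma_2}$ and $\Omega=\Omega_{\gamma_2}$. Choose a conjugation-invariant collection $y_1,\dots,y_{r-1}\in\partial\Omega$, with $r=O(\log p)$, such that $(\log p)^{-1}\sum_i\delta_{y_i}$ converges weakly to the measure $\mu$ of Lemma 2.2.

Let $\chi$ be the inverse Joukowski map from $\hat{\mathbb C}\setminus K$ onto the unit disc. Thus $\chi(\infty)=0$, and $\chi+1/\chi$ is affine in $t$. Define
$$\mathcal B(\zeta)=\zeta\prod_{i=1}^{r-1}\frac{\zeta-\chi(y_i)}{1-\overline{\chi(y_i)}\zeta},\qquad Q(t)=\frac12\Big\{\mathcal B(\chi(t))+\frac1{\mathcal B(\chi(t))}\Big\}.$$
This is a Chebyshev–Markov rational function (see Borwein and Erdélyi, 1995). Since $\mathcal B(1/\zeta)=1/\mathcal B(\zeta)$, the function $Q$ is real and rational of degree $r$, with a simple pole at infinity.

On $K$ we have $Q=\cos\arg\mathcal B(\chi)$, and the argument moves monotonically between $0$ and $r\pi$. So $Q=c$ has exactly $r$ simple roots $\xi_i(c)\in K$, each smooth and monotone in $c$. The numerator of $Q-c$ has a leading coefficient that does not depend on $c$. Its logarithmic derivative in $c$ therefore gives
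$$\sum_{i=1}^r\frac{\xi_i'(c)}{t-\xi_i(c)}=\frac1{Q(t)-c}.\tag{S.6}$$

Since $-\log|\mathcal B(\chi(t))|=g(t,\infty)+\sum_ig(t,y_i)$, Lemma 2.2 implies
$$\frac{\log|Q|}{\log p}\longrightarrow w\qquad\text{locally uniformly in }\Omega\setminus K.\tag{S.7}$$
These functions are harmonic, so their derivatives converge as well. In particular, $Q'/Q\asymp\log p$ at real points near $t_*$.

Let $\tau(c)$ contain $m_p=\lfloor p^{1-2\varepsilon}\rfloor$ copies of each $\xi_i(c)$. As $m_pr=o(p)$, its empirical distribution $F_c$ converges uniformly to $F$. Apply Theorem 2.2 with $\Gamma=\{w=1-\varepsilon\}$. By (S.6) and (S.7), all distances are at most
$$m_p\,p^{-1+\varepsilon+o(1)}+C/p=o(1).$$

On the other hand, differentiating (S.6) in $t$ gives
$$\partial_cS_{F_c}(t)=\frac{m_p}p\,\frac{t^2Q'(t)}{(Q(t)-c)^2}.$$
For real $t_p\to t_*$, this has constant sign in $c$ and absolute value $p^{-\omega-2\varepsilon+o(1)}$. By Lemma 2.1(iii), the centerings differ by $|c-c'|\,p^{-\omega-2\varepsilon+o(1)}$. This holds uniformly, because that lemma applies to every pair of sequences. ∎

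For the spectra of Lemma S.2, the events $\{|T_p-\Theta_{1p}|\le p^{-\omega-3\varepsilon}\}$ are disjoint. So one of them has probability at most $1/\lfloor\log p\rfloor+o(1)$ under its own law $\bar{\mathbb P}_\tau$. Some fixed $O$ gives a probability no larger than this Haar average. These choices form an admissible sequence. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## S.4. Proof of Theorems 3.1 and 2.1(i)

Write $F_p=F^{\Sigma_p}$ and $\gamma=\lim p/n$. We prove the rate $p^{-w_\gamma(t_*)+\varepsilon}$. This suffices, since for the pooled estimator $\gamma<\min(\gamma_1,\gamma_2)$, and then $w_\gamma(t_*)=1$ by (2.2).

**The true spectrum fits the data.** Here $\lesssim$ hides powers of $\log p$, uniformly in $z\in\mathcal Z_p$. In the Wishart case we may write $\hat\varphi=n^{-1}\operatorname{tr}(\mathbf T/n-z)^{-1}$, where the $\mathbf z_j$ now have dimension $n$. Let $\mathbf T_j$ omit the $j$th summand, and put
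$$a_j=n^{-1}\mathbf z_j^T(\mathbf T_j/n-z)^{-1}\mathbf z_j,\qquad f_j(a)=\frac{\tau_ja}{1+\tau_ja},\qquad\varphi_0=\mathbb E\hat\varphi.$$
The Sherman–Morrison formula gives $1+z\hat\varphi=n^{-1}\sum_jf_j(a_j)$.

The numbers $a_j$, $\hat\varphi$ and $\varphi_0$ lie in the convex set $\{a:\Im(za)\ge0\}$. On this set $|1+\tau_ja|\ge\Im z/|z|$, so $|f_j'|+|f_j''|\lesssim1$. The Gaussian Poincaré inequality, the rank-one resolvent bound, and the variance formula for Gaussian quadratic forms give
$$\mathbb E|\hat\varphi-\varphi_0|^2\lesssim n^{-2},\qquad|\mathbb Ea_j-\varphi_0|\lesssim n^{-1},\qquad\mathbb E|a_j-\varphi_0|^2\lesssim n^{-1}.$$
Taylor's formula yields $|\mathbb Ef_j(a_j)-f_j(\varphi_0)|\lesssim1/n$. Consequently
$$\Big|1+z\varphi_0-\frac1n\sum_jf_j(\varphi_0)\Big|\lesssim\frac1n,\qquad\text{and so}\qquad\mathbb E\mathcal L(F_p)\lesssim\frac1n.$$

An alternative of bounded rank changes the $n\times n$ pooled Gram matrix by a matrix of bounded rank. It therefore changes $\hat\varphi$ and $\mathcal L(F_p)$ by $\lesssim1/n$. Rounding $F_p$ to the grid also changes the loss by $\lesssim1/n$. By Markov's inequality, with probability tending to one, both $F_p$ and its rounding have loss at most $\delta_p$.

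By Silverstein and Bai (1995), $\hat\varphi\to\varphi$ locally uniformly on $\mathbb C^+$ in probability, where $\varphi(z)$ is the unique solution in $\mathbb C^+$ of
$$z=-\frac1\varphi+\gamma\int\frac{\tau\,dF}{1+\tau\varphi}.$$
By the subsequence criterion for convergence in probability, we may assume that this convergence holds almost surely and that both loss bounds hold eventually. The rest of the argument is deterministic.

**Accuracy outside $\Omega_\gamma$.** Put $\Delta_p=S_{\hat G}-S_{F_p}$ and $\mathcal V=\{t\notin\mathbb R:\gamma V(t)<1\}$. The analytic function
$$e_{F_p}-e_{\hat G}=\frac pn\,\hat\varphi\,\Delta_p(-1/\hat\varphi)$$
has $L^1(\mathcal Z_p)$ norm at most $2\delta_p$. So it is $O(\delta_p)$ on compact subsets of $\mathbb C^+$.

Fix $t\in\mathcal V\cap\mathbb C^+$ and let $z=t+\gamma S_F(t)$. Then $\Im z=(1-\gamma V(t))\Im t>0$, and uniqueness gives $\varphi(z)=-1/t$. By Hurwitz's theorem, there are $z_p\to z$ with $\hat\varphi(z_p)=-1/t$. Using conjugation for the lower half-plane, we obtain
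$$\Delta_p(t)=O(\delta_p)\qquad\text{for each }t\in\mathcal V.\tag{S.8}$$

Since $S_G(t)=-t+t^2\int(t-\tau)^{-1}dG$, the Stieltjes transform of $\hat G$ converges to that of $F$ on an open set. Hence $\hat G$ converges weakly to $F$, and its support contains points tending to $\sigma_-$ and to $\sigma_+$. By minimality, that support has diameter at most $\sigma_+-\sigma_-+2/p$. Thus $\hat G\to F$ in the sense of Section 2.1, and Lemma 2.1(ii) gives the consistency of $\hat\Theta_2$.

**Continuation into $\Omega_\gamma$.** We use the two-constants principle, as in Lu (2026), in a limiting form. On each compact subset of $\hat{\mathbb C}\setminus K$, the functions $\Delta_p$ are eventually analytic and uniformly bounded. Let $v$ be the upper semicontinuous regularization of $\limsup_p\log|\Delta_p|/\log p$. Then $v$ is subharmonic or identically $-\infty$, and $v\le0$. By (S.8), $v\le-1$ on $\mathcal V$.

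Every point outside $\Omega_\gamma$, including $\infty$, is an endpoint of an open vertical ray in $\mathcal V$. A connected set with more than one point is non-thin at each point of its closure (Ransford, 1995, Theorem 3.8.3). That is, the value of $v$ at such a point is its upper limit along the set. Hence $v\le-1$ outside $\Omega_\gamma$.

The maximum principle in $\Omega_\gamma\setminus K$ now gives $v\le-w_\gamma$. By Hartogs' lemma,
$$|\Delta_p(t_p)|\le p^{-w_\gamma(t_*)+o(1)}\qquad\text{whenever }t_p\to t_*.$$
Lemma 2.1(iii) completes the proof. ∎

## S.5. Proofs of Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* Let $\mathbf Z_1$ be a standard Gaussian $p\times n_1$ matrix independent of $\mathbf W_2$, and put
$$\tilde{\mathbf F}=n_1^{-1}\mathbf Z_1^T\Sigma_p^{1/2}(\mathbf W_2+\lambda I)^{-1}\Sigma_p^{1/2}\mathbf Z_1,\qquad L(z)=e_1^T(\tilde{\mathbf F}-z)^{-1}e_1.$$
Let $\theta=\theta_p+p^{-a}$. After a rotation, the alternative adds $\sqrt\theta\,\nu$ to the first column of $\mathbf Z_1$. In law, this multiplies that column by $\sqrt{1+\theta}$. So $\ell_{\max}$ is distributed as the top eigenvalue of $\tilde{\mathbf F}^{1/2}(I+\theta e_1e_1^T)\tilde{\mathbf F}^{1/2}$. For $\ell>\|\tilde{\mathbf F}\|$, that eigenvalue exceeds $\ell$ if and only if
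$$-1-\ell L(\ell)>1/\theta.\tag{S.9}$$

We use the local law of Li (2025, Lemma S.5.1 and Theorem S.7.3), which builds on Knowles and Yin (2017). It provides a deterministic probability measure with right edge $\Theta_{1p}$, whose Stieltjes transform $q$ satisfies $q(\Theta_{1p})=-\beta$. For $z=\Theta_{1p}+u+\mathrm i\eta$ with small $u,\eta>0$,
$$\Im q(z)\asymp\frac\eta{\sqrt{u+\eta}}.$$
If also $\eta\ge p^{-1+\varepsilon}$, then with probability tending to one,
$$|L(z)-q(z)|\le p^\varepsilon\Big\{\sqrt{\frac{\Im q(z)}{n_1\eta}}+\frac1{n_1\eta}\Big\}.$$

Take $\ell=\Theta_{1p}+u$, with $u$ a fixed multiple of $p^{-2a}$, and take $\eta=p^{-2/3}$. By (2.1), $\ell-\|\tilde{\mathbf F}\|\ge\eta$ with probability tending to one. The spectral representation then gives $|L(\ell)-L(z)|\le\sqrt2\,\Im L(z)$, and likewise for $q$. Hence $L(\ell)=q(\ell)+O(p^{-1/3+\varepsilon})$.

Letting $\eta\downarrow0$ in the estimate for $\Im q$ gives $q'(\Theta_{1p}+u)\asymp u^{-1/2}$. So $q(\ell)+\beta\asymp\sqrt u$. Choosing $\varepsilon<1/3-a$, we obtain
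$$1/\theta_p-\{-1-\ell L(\ell)\}\asymp\sqrt u.$$
Since $1/\theta_p-1/\theta\asymp p^{-a}$, condition (S.9) holds when $u$ is a small multiple of $p^{-2a}$ and fails when it is a large multiple. ∎

*Proof of Theorem 4.1.* Part (i) follows from Lemma 4.1 and Theorem 3.1(ii), because $2a<2/3$.

For (ii), choose $a'$ with $2a<a'<\min(\omega,2/3)$, and take $T_p=\hat\Theta_1+p^{-a'}$ with the residual estimator. By (2.1), Theorem 3.1(i) and Lemma 4.1, the size tends to zero and the power tends to one.

For (iii), choose $\varepsilon$ with $\omega+3\varepsilon<2a$. Lemma S.2 gives spectra $\tau^-$ and $\tau^+$ whose centerings lie more than $p^{-\omega-3\varepsilon}$ below and above their midpoint $\bar\Theta$. Under $H_0$ and $\tau^+$, we have $\ell_{\max}>\bar\Theta$ with probability tending to one. Validity holds along every sequence of eigenvector matrices, so
$$\bar{\mathbb P}_{\tau^+}(T_p\le\bar\Theta)\le\alpha+o(1).$$
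The same bound then holds under $\bar{\mathbb P}_{\tau^-}$, and hence for some fixed $\Sigma_p$ with spectrum $\tau^-$. The law of $T_p$ is unchanged under the alternative. For this $\Sigma_p$, Lemma 4.1 gives $\ell_{\max}<\bar\Theta$ with probability tending to one under PA($a$). The power is therefore at most $\alpha+o(1)$. ∎

## S.6. Proof of Theorem 5.1 and Remark 5.2

Part (i) follows from (2.2). For the other parts, let $t>\sigma_+$ and $y=t/\{\lambda+\gamma_2S_F(t)\}$. At $h=\lambda/t$ we have $b=hy$. By Lemma 2.1(i),
$$\sigma_+<t_*<t\iff R(\lambda/t)=V(t)\{\gamma_1(1+y)^2+\gamma_2y^2\}<1.\tag{S.10}$$

(ii) At $t=t_+$ we have $V=1/\gamma_2$. The inequality in (S.10) becomes $y<(\gamma_2-\gamma_1)/(\gamma_2+\gamma_1)$, which is $\lambda>\lambda_c$. For fixed $t$, the quantity $R(\lambda/t)$ decreases strictly in $\lambda$. So $t_*$ decreases strictly for $\lambda>\max(\lambda_c,0)$, and Lemma 2.2 gives the claim.

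The remaining statements use an explicit bound. Let $\bar\tau$ and $\varsigma^2$ be the mean and variance of $F$. Cauchy–Schwarz gives $V(t)\ge\bar\tau^2/(|t-\bar\tau|^2+\varsigma^2)$, so
$$\Omega_{\gamma_2}\supset\{t:|t-\bar\tau|^2<\gamma_2\bar\tau^2-\varsigma^2\}.\tag{S.11}$$
For any open disc $\mathcal U$ with $K\subset\mathcal U\subset\Omega_{\gamma_2}$, the maximum principle gives
$$w_{\gamma_2}(t)\le\frac{g(t,\infty)}{\min_{\partial\mathcal U}g(\cdot,\infty)},\qquad t\in\mathcal U.\tag{S.12}$$

(iii) Choose $c>0$ with $\gamma_1<c^2<\gamma_2$, and let $K=[\sigma,(1+c)\sigma]$. Take distributions $F_k$ that satisfy C3 on $K$ and converge weakly to the point mass at $\sigma$. For fixed $t\in(\sigma_+,2\sigma_+)$, we have $y\le2\sigma_+/\lambda$ and
$$V(t)\to\frac{\sigma^2}{(t-\sigma)^2}<c^{-2}.$$
If $\sigma$ is small enough, (S.10) therefore holds for each such $t$ when $k$ is large. Thus $t_*\to\sigma_+$. By (S.11), one disc $\mathcal U$ works for all large $k$. So (S.12) gives $\omega\to0$.

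(iv) Fix $t>\sigma_+$ with $\gamma_1V(t)<1$. As $\gamma_2\to\infty$ we have $y=O(1/\gamma_2)$, so (S.10) eventually gives $\sigma_+<t_*<t$. The radius in (S.11) diverges, and (S.12) gives $\omega\to0$.

In Remark 5.2, $\gamma_1=1/5$ and $\gamma_2=4$. At $t=2$,
$$V=\tfrac{19}3-4\log3<1.94,\qquad S_F=4\log3-2,\qquad y<0.21.$$
Hence $R(\lambda/2)<0.92$, and $t_*<2$. The disc (S.11) has center $1$ and radius $\sqrt{47/12}$. By (S.12),
$$\omega\le\frac{\operatorname{arccosh}2}{\operatorname{arccosh}\sqrt{47/3}}<0.65.\qquad∎$$
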